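# SAFE MULTI-AGENT REINFORCEMENT LEARNING WITH HOMOGENEOUS AGENTS NEEDS NO COMMUNICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study safe multi-agent reinforcement learning (MARL) for $N$ homogeneous agents, each of which sees only its own observations, rewards and costs. Decentralized algorithms usually reconcile these private views by consensus over a network. We prove that the network can be removed. Let $\mathcal M$ be any finite class of models of an agent's local experience that satisfies Slater's condition. A centralized learner with worst-case regret and constraint violation $R$ over $T$ episodes can be converted into a protocol that exchanges no messages and uses only a random seed fixed in advance. Every agent then has expected regret and violation $\mathrm{poly}(\log|\mathcal M|,\log NT)\,(R+\sqrt T)$. No model is needed of what happens when agents use different policies. For $K$ candidate policies and no constraint, we obtain the optimal rate $\tilde O(\sqrt{KT})$. We also show that protocols with such regret cannot maintain consensus. Ours relies on imitation instead: an agent that is being harmed adopts the policies of others, who by homogeneity must then share any remaining harm. Without this property, the regret can be $\Omega(T^{3/4})$.

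## 1 INTRODUCTION

In cooperative MARL with private rewards, an agent does not observe the effect of its behavior on its teammates. The standard remedy is to average parameters over a communication network (Zhang et al., 2018). Chen et al. (2022) specialized this approach to homogeneous agents and sought to reduce its communication. Anonymous (2025), the starting point of this work, added a constraint on the team-average cost and gave an asymptotic analysis of a primal-dual actor-critic method that observes the global state. In that paper's experiments, the method fails to learn safe policies in two of three tasks once the network is removed. Its local-observation variant comes without a guarantee.

This raises the question of whether communication is needed by the problem or only by the algorithm. Two natural ways to avoid it fail. Agents that optimize their own returns ignore the harm they do to others. Agents that run the same cooperative algorithm on private data eventually make different decisions. After that, their data no longer describe the policies they are trying to evaluate, and the agents responsible for a loss may be doing well themselves. We show that homogeneity is enough to overcome both difficulties.

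**Contributions.** We call a protocol *silent* if the agents share a random seed before learning and exchange nothing afterwards.

- For every finite class of local models satisfying Slater's condition, silent agents match the centralized minimax regret and constraint violation, up to an additive $\sqrt T$ and a factor polynomial in $\log|\mathcal M|$ and $\log NT$ (Theorem 1). Observations may be local, and no mean-field or correlation-decay condition is imposed.
- The main tool is an imitation rule that limits the total harm from disagreement without requiring disagreement to end (Theorem 2).
- For $K$ policies and no constraint, silent agents attain regret $\tilde O(\sqrt{KT})$, which is optimal even for centralized learners (Theorem 3).
- Near-optimal silent protocols must sometimes disagree in $\tilde\Omega(T)$ episodes. If homogeneity holds only when all agents use the same policy, the regret can be $\Omega(T^{3/4})$ (Theorem 4).

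These guarantees are statistical. We do not claim that the general reduction is computationally efficient.

**Related Work.** The decentralized safe MARL methods of Lu et al. (2021), Ying et al. (2023) and Anonymous (2025) exchange information throughout training. Xiong & Singh (2026) bound the number of communication rounds in cooperative MARL.

Regret bounds without communication are known for particular reward structures. In Chang et al. (2021) and Xu et al. (2026), all players sample one common reward function. Bubeck et al. (2021) and Gan (2026) obtain $\sqrt T$ regret when players interact through collisions. Here the agents' mean rewards can differ, and their interaction is unknown.

Marden et al. (2014) use content and discontent states to maximize welfare in the sense of stochastic stability, under an interdependence assumption. The closest precursor of our imitation rule is the satisficing-path argument of Yongacoglu et al. (2023) for symmetric games. There, unsatisfied agents copy other agents, and agents with equal policies are satisfied together. Their goal is convergence to approximate equilibrium, whereas ours is regret against the constrained team optimum.

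Several supporting ideas are borrowed. Shared randomness stabilizes decisions in replicable learning (Impagliazzo et al., 2022; Esfandiari et al., 2023), and we use noisy maximization (Dwork & Roth, 2014) for this purpose. Our grades resemble graded broadcast (Feldman & Micali, 1997) and the layered margins of Bubeck et al. (2021). Our planner combines halving (Littlestone, 1988), a metric median (see Hsu & Sabato, 2016), and the change of measure behind decision-estimation lower bounds (Foster et al., 2023).

**Notations.** Let $[n]=\{1,\dots,n\}$. The Hellinger metric is given by $h^2(P,P')=1-\int\sqrt{dP\,dP'}$, and total variation is at most $\sqrt2\,h$. Throughout, $T\ge3$, $L=\lfloor\log_2T\rfloor+1$ and $\delta=T^{-3}$. The notation $\tilde O$ hides a fixed polynomial in $\log(NT)$.

## 2 SAFE MARL WITH SILENT AGENTS

### 2.1 Homogeneous Episodic Game

Let $\Pi$ be a countable set of policies. In each episode, agent $i$ selects $\pi_i\in\Pi$ and receives a *record* $z_i$, such as its local trajectory, in a standard Borel space $\mathcal Z$. A record determines a return $r(z_i)\in[0,1]$ and a cost $c(z_i)\in[0,1]$. We let $\mathcal Z$ contain a null record with return 0 and cost 1.

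A *game* assigns a law for $(z_1,\dots,z_N)$ to every profile $(\pi_1,\dots,\pi_N)$. Each episode is a fresh draw from this law. A *model* $M$ assigns a law $M(\pi)$ on $\mathcal Z$ to every $\pi\in\Pi$.

**Definition 1.** A game is homogeneous with local model $M^*$ if

(i) when all agents select $\pi$, each record has law $M^*(\pi)$;

(ii) in every profile, agents that select the same policy have the same expected return and the same expected cost.

**Proposition 1.** *Consider a finite-horizon constrained Markov game. Suppose that permuting the agents preserves the initial distribution and the transition kernel, and permutes the observations, rewards and costs accordingly (in law, if they are noisy). Then Definition 1 holds for any set $\Pi$ of history-dependent local policies. It also holds for any set $\Pi$ of joint policies whose $N$ roles are assigned in each episode by a common uniform permutation.*

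The proof is given in Appendix A. These are the symmetry conditions of Anonymous (2025), in episodic form and with an exchangeable initial state. Their requirement that observations be bijective is dropped. A bounded local entropy bonus can be included in $r$. The last sentence of the proposition allows a heterogeneous benchmark, so we do not need policy sharing to be optimal.

### 2.2 Problem Formulation

For a distribution $p$ on $\Pi$, let $r^M(p)$ and $c^M(p)$ be the expected return and cost when $\pi\sim p$ and $z\sim M(\pi)$. Given $b\in[0,1]$, define
$$v^M=\sup\{r^M(p):c^M(p)\le b\}.$$
A star denotes these quantities for $M^*$. The agents know $N$, $T$ and a class $\mathcal M\ni M^*$.

**Assumption 1.** We have $2\le|\mathcal M|<\infty$. For a known $\xi\in(0,1]$, each $M\in\mathcal M$ admits a $p$ with $c^M(p)\le b-\xi$.

Put $d=1+\log|\mathcal M|$. For a sequence of returns and costs, we measure regret and violation together by
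$$\mathrm{Loss}=\max_{0\le t\le T}\ \max\Big\{\sum_{s\le t}(v^*-r_s),\ \sum_{s\le t}(c_s-b)\Big\}.$$
Write $\mathrm{Loss}_i$ for the loss of agent $i$, and $\overline{\mathrm{Loss}}$ for the loss of the team averages.

In a silent protocol, an agent's choices depend only on its own past, private coins and the shared seed. A *centralized learner* selects the whole profile and sees all records. Define
$$\mathfrak R^{\rm sil}=\inf_{\rm silent}\ \sup\ \max_i\mathbb E[\mathrm{Loss}_i],\qquad \mathfrak R^{\rm cen}=\inf_{\rm centralized}\ \sup\ \mathbb E[\overline{\mathrm{Loss}}].$$
Both suprema range over all homogeneous $N$-agent games with local model in $\mathcal M$.

## 3 COMMUNICATION-FREE ALGORITHM DESIGN

A *base learner with bound* $R\ge\sqrt T$ is a single-agent algorithm $\mathsf A$ that selects $\pi_t$, observes $z_t\sim M^*(\pi_t)$, and satisfies $\mathbb P(\mathrm{Loss}\le R)\ge3/4$ for every $M^*\in\mathcal M$.

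**Theorem 1.** *Under Assumption 1, every base learner with bound $R$ yields a silent protocol such that, in every homogeneous game with local model in $\mathcal M$,*
$$\mathbb E[\mathrm{Loss}_i]\le\tilde O(d^8R/\xi)\qquad\text{for all }i\in[N].$$
*Consequently,*
$$\mathfrak R^{\rm cen}\le\mathfrak R^{\rm sil}\le\tilde O(d^8/\xi)\,\big(\mathfrak R^{\rm cen}+\sqrt T\big).$$

The proof is given in Appendix D. The comparison is between worst cases. In a particular game, for example one with independent noise across agents, pooling records can still help.

The protocol has three parts. A planner compresses $\mathsf A$ into a few data-dependent decisions. The agents run $m$ copies of this planner and grade how safely each copy's decisions agree across the team. An imitation rule then determines which copy each agent follows. All shared random variables below are fresh and independent. Parameters are listed at the end of the section.

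**The planner.** Define the pseudometric $h_p(M,M')^2=\mathbb E_{\pi\sim p}\,h^2(M(\pi),M'(\pi))$. The planner issues *requests* $(p,n)$, each asking for $n$ episodes with policies drawn from $p$. It then receives an *answer* $\hat M\in\mathcal M$. The answer is *accurate* if $\sqrt n\,h_p(\hat M,M^*)\le\beta$.

For nonempty $V\subseteq\mathcal M$, define a median model $\bar M$ policy by policy. Among the points $\{M(\pi):M\in V\}$, let $\bar M(\pi)$ be the center of a smallest closed $h$-ball that contains $M(\pi)$ for more than half of the $M\in V$.

Given a target $v\le1$ and a cap $\bar n\le T$, simulate $\mathsf A$ on $\bar M$. Let $\tau$ be the first time $t$ at which $\sum_{s\le t}(v-r_s)>R$, or $\sum_{s\le t}(c_s-b)>R$, or $t=\bar n$. The *plan* for $(V,v,\bar n)$ is
$$p(\pi)=\frac1{\bar\tau}\,\mathbb E_{\bar M}\sum_{t\le\tau}\mathbf 1\{\pi_t=\pi\},\qquad\bar\tau=\mathbb E_{\bar M}\tau.\tag{1}$$

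Starting from $U=w=1$, the planner runs the following steps.

1. Begin a *test*: set $v=U-w$, $\bar n=\min\{T,\lceil2C_1\beta^2R/(\xi w)\rceil\}$ and $V=\{M\in\mathcal M:v^M\ge v\}$.
2. If $V=\emptyset$, set $U\leftarrow v$ and go to step 1. Otherwise compute the plan $p$ and set $n=1$.
3. Request $(p,n)$, receive $\hat M$, and put $V'=\{M\in V:\sqrt n\,h_p(M,\hat M)\le\beta\}$.
   - If $|V'|\le\frac23|V|$, set $V\leftarrow V'$ and go to step 2.
   - Otherwise, if $n<\bar n$, set $n\leftarrow\min\{2n,\bar n\}$ and repeat step 3.
   - Otherwise, set $w\leftarrow w/2$ and go to step 1.

**The grades.** Episodes are grouped into *rounds* of $m$ episodes, and the $k$th episode of each round belongs to *slot* $k$. We describe $T$ rounds, although only the first $T$ episodes are needed. Each agent keeps its own instance of each of the $m$ planner copies. A request of length $n$ lasts $n$ rounds.

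When a request $(p,n)$ of copy $k$ ends, agent $i$ computes a maximum-likelihood model $M_i^{\rm ML}\in\mathcal M$ from its slot-$k$ data in those rounds. Using shared standard exponentials $(E_M)_{M\in\mathcal M}$, it answers with the maximizer of
$$\lambda E_M-f_i(M),\qquad f_i(M)=\frac{\sqrt n\,h_p(M,M_i^{\rm ML})}{4a}.\tag{2}$$
Its *margin* is the difference between the two largest values in (2). Its *grade* for copy $k$ starts at $L$. After $q$ answers with margins $\mu_{i,1},\dots,\mu_{i,q}$, the grade is
$$g_{i,k}=\min\Big\{L,\ \big(\min_{q'\le q}\mu_{i,q'}-q(L+1)\big)_+\Big\}.\tag{3}$$
The agent abandons a copy once its grade is zero. Its *aspiration* $v_{i,t}$ in round $t$ is the value $U$ of its first copy with positive grade.

**The imitation rule.** Each slot runs a separate instance of the following rule, with its own counters and randomness. An agent holds one of $m$ *options*, initially option $k$ in slot $k$. Holding option $k'$ means drawing a policy from the agent's current plan for copy $k'$. The draw uses a shared uniform variable, so equal plans give equal policies.

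In round $t$, agent $i$ acts as follows.

1. If it has raised $A_i$ alarms so far, its *level* is $\ell_i=\lfloor\log_B\max\{1,A_i\}\rfloor$. Option $k$ is *permitted* if $g_{i,k}\ge L-\ell_i$.
2. If it raised an alarm in round $t-1$, or its option is not permitted, it takes the first permitted option in a shared uniformly random ordering $\sigma_t$ of $[m]$.
3. It plays and observes the deficit vector $y_{i,t}=(v_{i,t}-r_{i,t},\ c_{i,t}-b)$.
4. Let $I_t=(t-2^\nu,t]$, where $2^\nu$ is the largest power of two dividing $t$. Let $S_i(t)$ be the largest coordinate of $\sum_{u=s}^ty_{i,u}$, maximized over $s\in I_t$. With a shared uniform $u_t\in[0,1]$, the agent raises an alarm if
$$u_t\le F(S_i(t)),\qquad F(x)=\rho\min\{1,\delta e^{\rho x/D}\}.$$

Levels are at most $L-1$, so permitted options have positive grade. An agent with no permitted option acts arbitrarily.

**Parameters.** For $m$ options, the imitation rule uses
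$$H=5m^2,\qquad\rho=\frac1{8H(L+2m)},\qquad B=32mH\lceil\log(N^2L/\delta)\rceil.$$
For Theorem 1, take $m=L$ and
$$Q=\lceil12d(L+1)^2\rceil,\qquad a=\sqrt{\log(N|\mathcal M|/\delta)},\qquad\lambda=mQ(Q+1)(L+1)B^2,$$
$$\beta=a+4\lambda a^3,\qquad D_0=C_2Q\beta^2R/\xi,\qquad D=2mD_0+2a\sqrt T.$$
Here $C_1,C_2\ge1$ are absolute constants fixed in Appendix B. Thus $\beta^2=\tilde O(d^7)$ and $D=\tilde O(d^8R/\xi)$.

## 4 REGRET ANALYSIS

**Analysis of the planner.** Few answers are needed to retain the guarantee of the base learner.

**Proposition 2.** *Consider the requests that the planner issues within $T$ rounds while all earlier answers have been accurate. There are at most $Q$ of them. Over the rounds $t\le T$ that they cover, the current plans $p_t$ and values $U_t\in[v^*,1]$ satisfy*
$$\sum_t\Big[(U_t-v^*)+(v^*-r^*(p_t))_++(c^*(p_t)-b)_+\Big]\le D_0.$$

The proof is given in Appendix B.

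**Analysis of the grades.** A large margin lets an agent certify that everyone made the same decision.

**Lemma 1.** *Let $f_1,\dots,f_N$ be fixed functions on a finite set with at least two points, and let $(E_x)$ be independent standard exponentials. Let $x_i$ maximize $\lambda E_x-f_i(x)$, with margin $\mu_i$. Then*
$$\mathbb P(\mu_i\le s)\le s/\lambda,\qquad f_i(x_i)\le\min f_i+\lambda\max_xE_x.$$
*If $\|f_i-f_j\|_\infty\le1/2$, then $|\mu_i-\mu_j|\le1$, and $\mu_i>1$ implies $x_j=x_i$.*

The proof is given in Appendix D.

**Analysis of imitation.** We analyze one instance of the rule for arbitrary adapted deficits in $[-1,1]^2$ and nonincreasing grades in $[0,L]$. An option is *full* if every agent grades it $L$, and *dead* if every agent grades it 0.

The execution may be halted at any stopping time, including within a round. We require (C1) whenever $\sigma_t$ is drawn. We require (C2) and (C3), for all intervals $J\subseteq[1,t]$, whenever $u_t$ is drawn.

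- **(C1)** Any two agents' grades for an option differ by at most 1. Each option's vector of grades has taken at most one value other than full or dead. Some option is full.
- **(C2)** If $i$ and $j$ hold one common option throughout $J$, then $\|\sum_{s\in J}(y_{i,s}-y_{j,s})\|_\infty\le D$.
- **(C3)** If all agents hold one common option throughout $J$, then both coordinates of $\sum_{s\in J}y_{i,s}$ are at most $D$, for every $i$.

**Theorem 2.** *Assume (C1)–(C3) and $D\ge1$. Let $\kappa$ be the number of options that fail to be full in some round before the halt. With probability at least $1-2\delta$, no agent raises more than $B^{2\kappa+2}$ alarms. Moreover, let $Y_i$ be the largest coordinate of any partial sum $\sum_{s\le t}y_{i,s}$, $t\ge0$, over completed rounds. Then*
$$\mathbb E[Y_i]\le\mathrm{poly}(m,\log NT)\cdot D\cdot\mathbb E[B^{2\kappa}].$$

The proof is given in Appendix C. If all agents permitted the same options, agents holding the same option would almost always move together, and groups would merge until the alarms stopped. The difficulty is that some option may lie on the boundary of any fixed grade threshold. One agent may then adopt a policy that another refuses to copy.

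Levels resolve this. An agent that keeps raising alarms repeatedly joins each lower-level agent, who then raises alarms as well. All levels therefore stay within one of each other, although no agent observes another's counter. The thresholds fall together until they reach a range containing no borderline grade.

**Infinite classes.** Covering numbers can replace cardinality.

**Corollary 1.** *Let $\mathcal M$ be a possibly infinite class satisfying the Slater condition in Assumption 1. Suppose a finite $\mathcal M_0\subseteq\mathcal M$ approximates every model to within total variation $1/(NT^2)$, uniformly over $\Pi$. Then Theorem 1 holds with $d=1+\log|\mathcal M_0|$.*

The proof is given in Appendix D. For a bounded, Lipschitz parametrization of the record laws, $d$ is at most the number of parameters times a logarithmic factor. Continuous states and actions are therefore allowed.

## 5 OPTIMAL REGRET FOR FINITE POLICY CLASSES

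When the constraint is absent, the policies can be graded one at a time. This removes the polynomial overhead.

**Theorem 3.** *Let $|\Pi|=K$ with $2\le K\le T$, and consider reward regret only, with $v^*=\max_\pi r^*(\pi)$. There is a silent protocol with $\mathbb E[\mathrm{Loss}_i]=\tilde O(\sqrt{KT})$ for every agent in every homogeneous game. Every centralized learner has expected regret $\Omega(\sqrt{KT})$ in some homogeneous game.*

The protocol and the proof are given in Appendix E. The protocol needs no model class, and it runs in time polynomial in $K$, $T$ and $\log N$ per agent.

## 6 LOWER BOUNDS

One might try to prove Theorem 1 by keeping the agents in agreement, which would use only condition (i) of Definition 1. This cannot work.

Let $\mathcal M_T$ have two policies and no constraint. Their returns are Bernoulli, with means $1/2$ and $1/2+j/(8\sqrt T)$ for an integer $|j|\le\sqrt T$. Here $d=O(\log T)$, and a centralized learner has regret $O(\sqrt T)$.

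**Theorem 4.** *(a) Consider the homogeneous two-agent games over $\mathcal M_T$ in which returns are independent and depend only on the agent's own policy. Let $\sqrt T\le R\le T/45$. Suppose a silent protocol gives agent 1 expected regret at most $R$ in all these games. Then, in one of them, the agents select different policies in at least $T^{3/2}/(1080R)$ episodes in expectation.*

*(b) Over three-agent games that satisfy only condition (i), with local model in $\mathcal M_T$, every silent protocol has worst-case expected team-average regret $\Omega(T^{3/4})$.*

The proof is given in Appendix F.

## 7 CONCLUSION

Homogeneous agents with a shared seed can learn safely from local records alone, at the centralized minimax rate up to a factor polynomial in $\log|\mathcal M|$ and $\log NT$. They cannot always agree, but they can end any disagreement that does substantial harm. It remains open whether the seed can be removed, how far the exponent of $d$ can be lowered, and whether the general reduction can be made computationally efficient.

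## A APPENDIX FOR THE HOMOGENEOUS GAME

### A.1 An Illustrative Example

Each of $N\ge3$ robots either waits or rushes. If a fraction $f$ rushes, a waiting robot has mean return $\frac23(1-f)$, and a rushing robot receives $\frac13$ more. This game is homogeneous.

Rushing is strictly dominant, so independent no-regret learners approach a return of $1/3$. The team optimum is $2/3$. A lone rushing robot earns more than $2/3$, so its own data give it no reason to stop. It experiences the loss only when others copy it.

### A.2 Proof of Proposition 1

By induction over the steps of an episode, permuting the local policies permutes the joint law of the records in the same way. If $\pi_i=\pi_j$, the transposition $(i\,j)$ fixes the profile, so $z_i$ and $z_j$ have the same law. This gives both conditions.

For joint policies, agent $i$ executes role $\sigma(i)$ of the joint policy it selected, where $\sigma$ is drawn after the selections. Suppose $i$ and $j$ selected the same one. Replacing $\sigma$ by $\sigma\circ(i\,j)$ preserves the law of $\sigma$, swaps the local policies of $i$ and $j$, and fixes all others. So $z_i$ and $z_j$ again have the same law. ∎

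## B PROOF OF PROPOSITION 2

**The median.** We first show that, for every model $M'$ and every $p$,
$$\text{at least a third of the }M\in V\text{ satisfy }h_p(M,M')\ge\tfrac16h_p(\bar M,M').\tag{4}$$

Fix $\pi$ and put $s_\pi=h(\bar M(\pi),M'(\pi))$. Suppose more than half of the $M\in V$ had $h(M(\pi),M'(\pi))<s_\pi/3$. Centering a ball at one of them shows that the ball defining $\bar M(\pi)$ has radius less than $2s_\pi/3$. The two majorities intersect, so the triangle inequality gives $s_\pi<s_\pi$. Hence at least half of $V$ is at distance at least $s_\pi/3$ from $M'(\pi)$.

Let $\Delta=h_p(\bar M,M')$ and
$$X(M)=\mathbb E_{\pi\sim p}\big[s_\pi^2\,\mathbf 1\{h(M(\pi),M'(\pi))\ge s_\pi/3\}\big].$$
Then $0\le X\le\Delta^2$, and the average of $X$ over $V$ is at least $\Delta^2/2$. So $X\ge\Delta^2/4$ on at least a third of $V$. Since $h_p(M,M')^2\ge X(M)/9$, (4) follows.

**The plan.** Both stopped sums in the definition of $\tau$ are at most $R+1\le2R$. Taking expectations and using (1) gives
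$$\max\{v-r^{\bar M}(p),\ c^{\bar M}(p)-b\}\le2R/\bar\tau.\tag{5}$$

We next show that, for an absolute constant $c_0>0$,
$$\bar\tau\ge\bar n/2\qquad\text{or}\qquad\bar\tau\,h_p(M,\bar M)^2\ge c_0\ \text{ for all }M\in V.\tag{6}$$
Suppose $\bar\tau<\bar n/2$, so that $\mathbb P_{\bar M}(\tau<\bar n)>1/2$. For $M\in V$ we have $v^M\ge v$, and hence $\mathbb P_M(\tau<\bar n)\le1/4$.

Let $X_t=\sqrt{dM(\pi_t)/d\bar M(\pi_t)}(z_t)-1$, using the absolutely continuous part, and let $h_t=h(M(\pi_t),\bar M(\pi_t))$. Under $\bar M$, given the past and $\pi_t$, the variable $X_t$ has mean $-h_t^2$ and second moment at most $2h_t^2$. With $\epsilon=\mathbb E_{\bar M}\sum_{t\le\tau}h_t^2=\bar\tau h_p(M,\bar M)^2$, martingale orthogonality gives
$$\mathbb E_{\bar M}\sum_{t\le\tau}X_t^2\le2\epsilon,\qquad\mathbb E_{\bar M}\Big|\sum_{t\le\tau}X_t\Big|\le\epsilon+\sqrt{2\epsilon}.$$

If $\epsilon$ is below a small enough constant $c_0$, both sums have absolute value at most $0.01$ with probability at least $0.9$. On that event, $\log(1+x)\ge x-x^2$ for $|x|\le0.1$ shows that the likelihood ratio $\prod_{t\le\tau}(1+X_t)^2$ is at least $e^{-0.04}$. Then $\mathbb P_M(\tau<\bar n)\ge0.4e^{-0.04}>1/4$, a contradiction. This proves (6).

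**One request.** Suppose an accurate answer to $(p,n)$ gives $|V'|>\frac23|V|$. By (4), some $M\in V'$ has $h_p(M,\hat M)\ge h_p(\bar M,\hat M)/6$. Thus $h_p(\bar M,\hat M)\le6\beta/\sqrt n$. Both $h_p(\bar M,M)$ and $h_p(\bar M,M^*)$ are therefore at most $7\beta/\sqrt n$.

By (6), $\bar\tau\ge\min\{n/2,\ c_0n/(49\beta^2)\}$. Expected returns and costs under two models differ by at most $\sqrt2\,h_p$. Combining this with (5) and $\sqrt n\le R$ gives, for an absolute constant $C_1\ge1$,
$$\max\{v-r^*(p),\ c^*(p)-b\}\le C_1\beta^2R/n.\tag{7}$$

**The value search.** Slater's condition implies that, for $\eta\ge0$,
$$c^*(p)\le b+\eta\quad\Longrightarrow\quad v^*\ge r^*(p)-\eta/\xi.\tag{8}$$
This is trivial if $\eta>\xi$. Otherwise, mix $p$ with the strictly feasible distribution, giving the latter weight $\eta/\xi$.

We claim that $v^*\le U\le v^*+4w$ throughout. This holds initially. If $v^*\ge v$, accurate answers keep $M^*$ in $V$. So $V=\emptyset$ implies $v^*<v$, and step 2 preserves the claim.

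If $w$ is halved with $\bar n<T$, then (7) at $n=\bar n$ and (8) give
$$v^*\ge v-\frac{2C_1\beta^2R}{\xi\bar n}\ge U-2w,$$
which preserves the claim. If $\bar n=T$, the horizon ends before a halved value of $w$ can be used.

**Counting.** There are at most $L+1$ values of $w$, and at most four tests for each. A test computes at most $1+\log|\mathcal M|/\log(3/2)\le3d$ plans. Each plan is requested at most $L+1$ times. This gives at most $Q$ requests.

A request either has length 1, or follows a request for the same plan that is at least half as long and satisfies (7). Hence both $n(v-r^*(p))_+$ and $n(c^*(p)-b)_+$ are at most $2C_1\beta^2R$. Also $v^*-v\le w$, $U-v^*\le4w$ and $nw\le2C_1\beta^2R/\xi+1$. Each request therefore contributes at most $C_2\beta^2R/\xi$ to the sum, for an absolute constant $C_2$. ∎

## C PROOF OF THEOREM 2

Windows $I_t$ of equal length are disjoint, so each round belongs to at most $L$ windows. By (C1) and monotonicity, the grades change at most $2m$ times.

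The following facts hold conditionally on everything before $u_t$ is drawn.

- **(F1)** The probability that any agent raises an alarm is at most $\rho$.
- **(F2)** Suppose a set of agents holds one common option throughout $I_t$. The probability that some but not all of them raise an alarm is at most $2\rho$ times the probability that all of them do.
- **(F3)** If all agents hold one common option throughout $I_t$, the probability of an alarm is at most $\delta$.

Fact (F1) holds because $u_t$ is shared and $F\le\rho$. For (F2), the statistics differ by at most $D$ by (C2), and $F(x+D)\le e^\rho F(x)\le(1+2\rho)F(x)$. Fact (F3) follows from (C3) and $F(D)\le\delta$.

**Step 1: levels stay close.** We show that, with probability at least $1-\delta$, no two levels ever differ by more than 1.

Fix $i\ne j$ and $1\le\ell<L$. Each alarm of $i$ numbered $B^\ell,\dots,B^{\ell+1}-1$ starts a *trial*. A trial that starts with an alarm in round $s$ ends with the next alarm of $i$, in round $s'$. Call it successful if any of the following holds:

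- agent $j$ has level at least $\ell$ in round $s+1$;
- agent $j$ raises an alarm in $[s,s']$;
- the grades change between two rounds of $[s,s']$;
- the execution stops before the trial ends.

Condition on the past just before $\sigma_{s+1}$ is drawn, and suppose success is not already assured. Agent $j$ then has level at most $\ell-1$ and keeps a permitted option $k$. By (C1), $g_{i,k}\ge g_{j,k}-1\ge L-\ell$. So $k$ is permitted to $i$, who selects it with probability at least $1/m$.

The two agents then hold $k$ until one raises an alarm or the grades change. We bound the probability that this period ends with an alarm of $i$ but not of $j$. At most $L$ rounds $t$ have $s\in I_t$, and they contribute at most $\rho L$ by (F1). In all other rounds, $I_t\subseteq(s,t]$ and (F2) applies. A joint alarm ends the period, so these rounds contribute at most $2\rho$ in total.

Each trial therefore succeeds with conditional probability at least $(1-\rho(L+2))/m\ge1/(2m)$. Count trials that never start as successes. The number of successes then stochastically dominates a binomial variable with mean at least $B^{\ell+1}/(4m)$.

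Suppose $i$ reaches level $\ell+1$ while $j$ is below level $\ell$. Each alarm of $j$ accounts for at most two successes, and each grade change for at most one. The number of successes is thus at most
$$2B^\ell+2m\le4B^\ell\le B^{\ell+1}/(8m).$$
By the Chernoff bound, this has probability at most $e^{-B/(32m)}\le\delta/(N^2L)$. A union bound over $i,j,\ell$ completes the step.

**Step 2: equal permissions imply few alarms.** Fix $0\le\ell<L$. Let $t_0$ be the first round in which all levels are at least $\ell$. Let $t_1$ be the first round from $t_0$ onward in which two agents have different permitted sets. Either time may be infinite. An *alarm round* is one in which some agent raises an alarm. We show that, with probability at least $1-\delta/L$, fewer than $B$ alarm rounds lie in $[t_0,t_1)$.

Divide this interval into consecutive *attempts*. An attempt ends after its $H$th alarm round, at a grade change, at $t_1$, or when the execution stops. It *fails* if it contains $H$ alarm rounds. We claim that each attempt fails with conditional probability at most $1/2$.

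A *group* is the nonempty set of all agents holding a given option. Call round $t$ *calm* if the grades are constant on $I_t$ and no alarm occurs in $I_t\setminus\{t\}$. In a calm round, nobody has changed option within $I_t$. An alarm round is *faulty* if it is not calm, or some but not all members of a group raise an alarm, or there is only one group.

The window of a non-calm round in the attempt contains either the round just before the attempt or one of its first $H-1$ alarm rounds. So there are at most $HL$ non-calm rounds. By (F1), their expected number of alarm rounds is at most $\rho HL$.

In a calm round, (F2) bounds the probability that some group is divided by $2\rho m$ times the probability of an alarm. Since the attempt has at most $H$ alarm rounds, the expected number of such faults is at most $2\rho mH$. Adding (F3), the probability of any fault is at most
$$\rho HL+2\rho mH+\delta T\le1/4.$$

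After a non-faulty alarm round, there are at least two groups, and the agents that raised alarms form a union of groups. If the attempt continues, these agents all move to the same uniformly random permitted option, and the others stay. The number of groups does not increase. It decreases with probability at least $1/m$: this is certain if several groups move, and a single moving group lands on another with at least that probability.

Let $Z$ count these moves before the first fault. At most $m-1$ decreases are possible, so $\mathbb EZ\le m(m-1)$. A failed attempt without a fault has $Z\ge H-1$, which has probability at most $1/4$ by Markov's inequality. This proves the claim.

At most $2m+1$ attempts end without failing. Put $n=B/H$, an integer with $n\ge4(2m+1)$. By Hoeffding's inequality, there are $n$ or more attempts with probability at most $e^{-n/8}\le\delta/L$. Otherwise there are fewer than $nH=B$ alarm rounds.

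**Step 3: the number of alarms.** With probability at least $1-2\delta$, the conclusion of Step 1 holds and that of Step 2 holds for every $\ell<L$. We work on this event.

Consider an option's intermediate grade vector, if it has one, and let $g$ be its smallest entry. Its largest entry is at most $g+1$. Agents at levels $\ell$ and $\ell+1$ all agree on whether this option is permitted, unless $g<L-\ell\le g+2$. This excludes at most two integers $\ell$. Full and dead options cause no disagreement. Hence there is an $\ell\in\{0,\dots,2\kappa\}$ such that, in every round, all agents at levels $\ell$ and $\ell+1$ have the same permitted set.

If $\ell\ge L$, the claimed bound exceeds $T$ and holds trivially. Otherwise, by Step 1, nobody has level $\ell+1$ or more before $t_0$. So all counters are at most $B^{\ell+1}$ at $t_0$, or at the end if $t_0$ never occurs.

By Step 2, the counters remain below $B^{\ell+1}+B<B^{\ell+2}$ up to the start of round $t_1$. All levels in that round would be $\ell$ or $\ell+1$, so the permitted sets would agree. Hence $t_1$ never occurs, and every agent raises at most $B^{\ell+2}\le B^{2\kappa+2}$ alarms.

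**Step 4: from alarms to deficits.** Put $x_1=D\rho^{-1}\log(1/\delta)$, and let $W_i$ count the completed rounds with $S_i(t)\ge x_1$. In each such round, agent $i$ raises an alarm with conditional probability $\rho$. Therefore
$$\rho\,\mathbb EW_i\le\mathbb E[B^{2\kappa+2}]+2\delta T.$$

Remove these rounds from any initial segment of completed rounds. Each removed round contributes at most 1 to either coordinate, and at most $W_i+1$ intervals remain.

Each remaining interval is a disjoint union of at most $L$ suffixes of windows $I_u$, with $u$ in the interval. To see this, start at its right endpoint and repeatedly step from $u$ to $u-|I_u|$. The window length strictly increases at each step. Each suffix contributes less than $x_1$, so
$$Y_i\le(W_i+1)(Lx_1+1).$$
Taking expectations proves the theorem. ∎

## D PROOFS OF LEMMA 1, THEOREM 1 AND COROLLARY 1

**Proof of Lemma 1.** Condition on the identity of the maximizer and on all other exponentials. By memorylessness, the margin stochastically dominates $\lambda$ times a standard exponential. This gives the first bound. The second follows by comparing $x_i$ with a minimizer of $f_i$.

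If every score changes by at most $1/2$, so do the largest and second-largest scores. The margin thus changes by at most 1, and a lead greater than 1 is preserved. ∎

**Proof of Theorem 1.** Call an answer of copy $k$ *clean* if that copy was full during the request being answered. For the analysis only, halt the protocol as soon as one of the following occurs.

- **(H1)** At a clean answer, some agent has $\sqrt n\,h_p(M_i^{\rm ML},M^*)>a$, or some $E_M>a^2$.
- **(H2)** For some agent, slot and interval $J$ of rounds, the sum of returns or of costs differs from the sum of their conditional means by more than $a\sqrt{|J|}$. Means are conditioned on everything before the episode's policies are drawn from the plans.
- **(H3)** An alarm is raised in slot $k$ while copy $k$ is full.
- **(H4)** No copy is full.

We check (H2) before each $u_t$ is drawn. We check (H1) and (H4) before new grades are used.

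*The life of a copy.* Before the halt, everyone holds option $k$ in slot $k$ as long as copy $k$ is full. Suppose inductively that all agents' instances of this copy have received the same accurate answers. At the next clean answer, the triangle inequality gives $\|f_i-f_j\|_\infty\le1/2$. Lemma 1 then shows that:

- margins, and hence grades, differ by at most 1;
- every answer is accurate, since $\sqrt n\,h_p(\hat M_i,M^*)\le4a\cdot\lambda a^2+a=\beta$;
- if any grade is positive, that agent's margin exceeds 1, so all answers coincide.

Suppose the copy first ceases to be full at answer $q$. Every agent then has $\min_{q'\le q}\mu_{i,q'}-q(L+1)<L+1$. Either the copy is already dead, or all agents with positive grade issue the same next request. When that request ends, (3) makes every grade zero, whatever data were collected.

This proves (C1). It also shows that agents with positive grade for a copy have the same plan and the same $U$, both derived from accurate answers only.

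*Conditions (C2) and (C3).* Proposition 2, summed over the copies, gives
$$0\le\sum_t(v_{i,t}-v^*)\le mD_0,\tag{9}$$
with every term nonnegative. Agents holding the same option select the same policy. By Definition 1(ii), their conditional mean returns and costs coincide. Together with (H2) and (9), this gives (C2).

When all agents hold one option, Definition 1(i) and Proposition 2 bound both coordinates of the deficit by $mD_0+D_0+a\sqrt T\le D$. This gives (C3).

*The number of copies lost.* Call a clean answer *marginal* if agent 1's margin is at most $(Q+1)(L+1)$. There are at most $Q$ clean answers per copy. By (3), a copy without marginal answers stays full.

By Lemma 1, each clean answer is marginal with conditional probability at most $1/(mQB^2)$. The total number $\kappa'$ of marginal answers therefore satisfies
$$\mathbb E[B^{2\kappa}]\le\mathbb E[B^{2\kappa'}]\le\big(1+1/(mQ)\big)^{mQ}\le e.\tag{10}$$

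*The probability of halting.* Consider a request of a full copy, an agent $i$ and a model $M$. Until the halt, each episode multiplies the square root of the likelihood ratio of $M$ to $M^*$ by a factor with conditional mean $1-h_p(M,M^*)^2$. By Markov's inequality, the probability that the request is completed with $M_i^{\rm ML}=M$ is at most $e^{-nh_p(M,M^*)^2}$.

Union bounds over agents, models and exponentials now bound the probability of (H1) by $2mT\delta$. The Azuma–Hoeffding inequality bounds that of (H2) by $4mNT^2e^{-2a^2}$. Fact (F3) bounds that of (H3) by $mT\delta$. Finally, (H4) without (H1) requires $\kappa'\ge m$, which has probability at most $eB^{-2m}$ by (10). The total is $O(L/T^2)$.

*The loss.* The loss is always at most $T$, so halted executions contribute $O(1)$ to its expectation. On other executions, (9) shows that $\mathrm{Loss}_i$ is at most $m^2D_0$ plus the sum of $Y_i$ over the $m$ slots. Theorem 2 and (10) give
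$$\mathbb E[\mathrm{Loss}_i]=\tilde O(D)=\tilde O(d^8R/\xi).$$

*The minimax comparison.* A centralized learner can simulate a silent protocol, and $\overline{\mathrm{Loss}}\le N^{-1}\sum_i\mathrm{Loss}_i$. Hence $\mathfrak R^{\rm cen}\le\mathfrak R^{\rm sil}$.

For the other inequality, define the *clone game* of $M$. If all agents select $\pi$, they all receive one common draw from $M(\pi)$. Otherwise they all receive the null record. This game is homogeneous with local model $M$.

A single agent can simulate a centralized learner in the clone game. When the learner selects a non-constant profile, the agent plays anything and reports null records. Its loss is no larger than the simulated loss. Apply this to a learner with worst-case expected loss at most $\mathfrak R^{\rm cen}+\sqrt T$. By Markov's inequality, we obtain a base learner with $R=4(\mathfrak R^{\rm cen}+\sqrt T)$. ∎

**Proof of Corollary 1.** Put $\epsilon=1/(NT^2)$, and let $M_0\in\mathcal M_0$ approximate $M^*$. Modify the game on constant profiles only, by maximally coupling each record to one with law $M_0(\pi)$. The new game is homogeneous with local model $M_0$.

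Run the protocol for $\mathcal M_0$ in both games. The first $T$ episodes can be coupled to agree with probability at least $1-NT\epsilon=1-1/T$. By (8) applied to $M_0$, we have $v^{M_0}\ge v^*-2\epsilon/\xi$. The additional expected loss is at most $1+2T\epsilon/\xi$. ∎

## E PROOF OF THEOREM 3

**The protocol.** Use the imitation rule with $m=L+1$ options and with the cost coordinate set to zero. Put
$$a=\sqrt{\log(NK/\delta)},\qquad\lambda=L(L+2)B^2,\qquad Z=\lambda a^2+2L+1,\qquad\epsilon_q=a2^{-q}.$$

Epoch $q\ge1$ contains one slot of $4^q$ consecutive episodes for each policy $\pi$. Let $\hat r_i^q(\pi)$ be agent $i$'s average return in that slot, with $\hat r_i^0=0$. After epoch $q\ge0$, the agent computes
$$s_i(\pi)=\min_{0\le q'\le q}\big(\hat r_i^{q'}(\pi)+\epsilon_{q'}\big),\qquad f_i(\pi)=\min\Big\{Z,\ \frac{\max s_i-s_i(\pi)}{8\epsilon_q}\Big\}.$$

It then makes $L$ independent selections as in Lemma 1, using shared exponentials. These are its *fallback* policies. A fallback with margin $\mu_i$ has grade $\min\{L,(\mu_i-1)_+\}$.

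In epoch $q+1$, the slot of $\pi$ runs a fresh instance of the imitation rule. Its options are the fallbacks and $\pi$ itself. Option $\pi$ has grade $\min\{L,Z-f_i(\pi)\}$ and is everyone's initial option. The aspiration is $\min\{1,\max s_i\}$, and $D=50Za2^q$.

**Halting.** For the analysis, halt if (H2) occurs, an exponential exceeds $a^2$, no fallback is full, or an alarm occurs in the slot of a policy whose own option is full.

**An invariant.** Call $\pi$ *clean* if all agents have played it in every episode of its slots so far. Before the halt, a clean policy satisfies
$$r^*(\pi)\le s_i(\pi)\le r^*(\pi)+2\epsilon_q.$$
We claim that after every epoch $q$, an optimal policy is clean, and every non-clean policy has $s_i(\pi)\le v^*-8Z\epsilon_q$ for all $i$.

This holds at $q=0$. Assume it after epoch $q$. Then $v^*\le\max s_i\le v^*+2\epsilon_q$. For a clean policy, $\max s_i-s_i(\pi)$ is within $2\epsilon_q$ of $v^*-r^*(\pi)$. For a non-clean policy, $f_i(\pi)=Z$ for every $i$. In particular, $\|f_i-f_j\|_\infty\le1/2$.

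A clean policy whose option is full stays clean, and this includes the optimal one. If a clean policy's option is not full, then $v^*-r^*(\pi)>(8Z-8L-2)\epsilon_q$. Every agent $j$ then has
$$s_j(\pi)\le v^*-(8Z-8L-4)\epsilon_q\le v^*-8Z\epsilon_{q+1}.$$
Since $s_j$ and $\epsilon_q$ never increase, the invariant is preserved.

**The regret.** Grades are constant within a slot. Lemma 1 gives (C1), and shows that a fallback with positive grade denotes the same policy for everyone.

Any option to which agent $i$ gives a positive grade denotes a policy with $f_i<Z$. For fallbacks, this follows from $f_i\le\lambda a^2$. Such a policy is clean and has gap at most $(8Z+2)\epsilon_q$. Aspirations lie in $[v^*,v^*+2\epsilon_q]$. Thus (C2) and (C3) hold, because
$$(8Z+4)\epsilon_q4^{q+1}+2a2^{q+1}\le50Za2^q.$$

A fallback can fail to be full only if agent 1's margin is below $L+2$. Given the past, these events are independent, and each has probability at most $1/(LB^2)$. Counting the option $\pi$ as well, $\mathbb E[B^{2\kappa}]\le eB^2$.

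Each halting event has probability $O(1/T)$. These bounds follow, in order, from Azuma–Hoeffding, the exponential tail, the independence just noted, and (F3).

By Theorem 2, each slot of epoch $q+1$ contributes expected loss $\tilde O(2^q)$. This epoch begins only if $K4^q\le T$. Summing over slots and epochs gives $\tilde O(\sqrt{KT})$.

**The lower bound.** For $2\le K\le T$, every single-agent algorithm has expected regret $\Omega(\sqrt{KT})$ on some $K$-armed Bernoulli bandit (Auer et al., 2002). The clone game of Appendix D transfers this bound to centralized learners. ∎

## F PROOF OF THEOREM 4

**Part (a).** Put $J=\lceil44R/\sqrt T\rceil$, so that $J\le45R/\sqrt T\le\sqrt T$. Fix the shared seed and an episode $t$. Let $x_j$ be the conditional probability that agent 1 selects the second policy in model $j$.

All means lie in $[3/8,5/8]$. Adjacent models therefore have KL divergence at most $1/(15T)$ per observation. The chain rule and Pinsker's inequality give $|x_{j+1}-x_j|<1/4$. Hence one of two cases occurs.

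In the first case, $x_j\in[1/4,3/4]$ for some $|j|\le J$. Given the seed, the two agents' choices are independent. They therefore disagree with probability at least $1/4$ in model $j$.

In the second case, the $x_j$ with $|j|\le J$ are all below $1/4$ or all above $3/4$. In model $J$ or model $-J$, agent 1's conditional expected regret in this episode is then at least $3J/(32\sqrt T)$.

Write $\mathrm{dis}_{t,j}$ and $\mathrm{reg}_{t,j}$ for the conditional disagreement probability and regret. In both cases,
$$1\le4\sum_{|j|\le J}\mathrm{dis}_{t,j}+\frac{32\sqrt T}{3J}\big(\mathrm{reg}_{t,J}+\mathrm{reg}_{t,-J}\big).$$

Let $\mathrm{Dis}$ be the largest expected number of disagreements over the models. Summing over $t$ and averaging over the seed gives
$$T\le12J\,\mathrm{Dis}+22R\sqrt T/J\le12J\,\mathrm{Dis}+T/2.$$
Thus $\mathrm{Dis}\ge T/(24J)\ge T^{3/2}/(1080R)$.

**Part (b).** Add a third agent that has no effect on the first two. Its return is zero when they disagree. Otherwise it is Bernoulli with the mean of its own policy. Condition (i) holds, and every agent has nonnegative expected regret.

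For large $T$, apply part (a) with $R=T^{3/4}$. In some model, either agent 1 has expected regret above $T^{3/4}$, or agents 1 and 2 disagree in at least $T^{3/4}/1080$ episodes in expectation. Each such episode costs agent 3 a regret of $v^*\ge1/2$. In both cases the expected team-average regret is $\Omega(T^{3/4})$. ∎
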